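\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The logarithmic price of trimming observational studies by arbitrary outcome-free rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples are trimmed to gain precision, but the usual calculation of the gain ignores that the retained units are chosen from the observed treatments. We determine how much of the gain survives when the trimming rule is any function of the covariates and treatments. We assume independent units, unconfoundedness, and propensity scores in $(0,1)$, not necessarily bounded away from the endpoints. If trimming is independent of the treatments, a unit retained with probability $\pi$ contributes the fraction $\pi$ of its untrimmed variance in each arm. For an arbitrary rule, it suffices to replace $\pi$ by $\pi\log(1/\pi)/(1-\pi)$. An unbiased weighting estimator satisfies this bound for all outcomes when the rule and the propensity scores are known. Kernel ridge imputation satisfies the analogous bound when neither is known, provided that the regression functions lie in a known Hilbert ball and the noise variance has a known bound. The logarithm and its constant are sharp. With a constant propensity score $p$ and outcomes in $[-1,1]$, the minimax mean squared error for the average effect on $n$ treated units selected from $N$ is, for the least favourable rule, asymptotic to $\log(N/n)/\{n\log(1/p)\}$ when $\log N\ll n\ll N$. The results follow from a sharp diagonal bound on random Schur complements. We also give a version for estimated propensity scores with uniformly small relative error.

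Some key words: Finite-sample bound; Kernel balancing; Lack of overlap; Minimax risk; Schur complement; Trimming.
\end{abstract}

\section{Introduction}

The variance of a weighting estimator is a sum over units, and the largest terms come from units with extreme propensity scores. Trimming removes these terms \citep{crump2009dealing}. This argument takes the retained set as given, whereas in applications the set is computed from the treatment indicators that the estimator then uses again. \citet{yang2017} studied the consequences when a fitted generalized linear model is thresholded and the threshold is smoothed. \citet{khan2022} allowed flexible fitted scores that converge uniformly and are either cross-fitted or confined to a Vapnik--Chervonenkis class. Many designs fit neither description. The analysis of the LaLonde data by \citet{yang2017}, for example, matches the units, fits a score in the matched sample, and trims at an estimated cut-off. The dependence of a matched sample on the realized treatments is a recognized difficulty \citep{pimentel2022}.

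This article asks how much of the precision promised by trimming can be guaranteed when nothing is assumed about the rule except that it does not use the outcomes. The estimand is the effect on the retained units. For independent units under unconfoundedness, the answer is a formula that applies unit by unit. In each arm, a unit retained with probability $\pi$ costs at most $\log(1/\pi)/(1-\pi)$ times what it would cost under independent selection. The complexity and stability of the rule do not enter, nor does the sample size. We obtain this bound in two settings: the rule and the propensity scores are known and the outcomes are arbitrary, or the regression functions lie in a known ball of a reproducing kernel Hilbert space and the rule and the scores are unknown. For the effect on the treated with a constant propensity score, we prove lower bounds over all estimators that match it asymptotically, including the constant. For sufficiently accurate estimated scores, we obtain a similar bound with an additional product of the two nuisance errors.

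The closest framework is that of \citet{chen2020}, in which a sample set and a target set have a known joint distribution and the outcomes are arbitrary. They computed nearly optimal linear estimators by a semidefinite program involving Schur complements, and asked which joint distributions make the error small; see also \citet{browncohen2021}. We use their duality. What is needed in addition is a bound on the covariance that remains after a random subset of coordinates has been observed. Matrix concentration results for the Nystr\"om method \citep{alaoui2015,musco2017} give such a bound with a factor of order $\log N$, which forfeits the root-$N$ rate. Theorem \ref{thm:schur} gives the sharp bound. Its proof uses a matrix martingale in the spirit of stochastic localization \citep{eldan2013,cheneldan2022} and the barrier method \citep{batson2012}, together with the inequality of \citet{finner1992}.

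\section{Notation}

Unit $i$ has covariates $X_i$, a treatment $A_i\in\{0,1\}$, potential outcomes $Y_i(0)$ and $Y_i(1)$, and an observed outcome $Y_i=Y_i(A_i)$. The $N$ units are independent and identically distributed. Write $e(x)$ for the propensity score, $\mu(a,x)$ and $\sigma^2(a,x)$ for the conditional mean and variance of $Y_i(a)$, and $\tau(x)=\mu(1,x)-\mu(0,x)$. Let $e_{1i}=e(X_i)$, $e_{0i}=1-e(X_i)$ and $A=(A_1,\ldots,A_N)$.

\begin{assumption}[Unconfoundedness]\label{as1}
$\{Y_i(0),Y_i(1)\}\perp A_i\mid X_i$.
\end{assumption}

\begin{assumption}\label{as2}
$0<e(X_i)<1$ almost surely, and $E\{Y_i(a)^2\}<\infty$ for $a=0,1$.
\end{assumption}

Except in Corollary \ref{cor}, all probabilities are conditional on $X_1,\ldots,X_N$. For symmetric matrices, $M\preceq M^*$ means that $M^*-M$ is positive semidefinite.

A \emph{rule} is any measurable function $\omega=(\omega_1,\ldots,\omega_N)\in[-1,1]^N$ of all the covariates and treatments. Hard trimming has $\omega_i\in\{0,1\}$, smooth trimming has $\omega_i\in[0,1]$, and negative values allow differences of rules. For a randomized algorithm we condition on its seed. The estimand is
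\[
T=\sum_{i=1}^N\omega_i\{Y_i(1)-Y_i(0)\}.
\]
For a trimming rule, dividing by the observed $\sum_i\omega_i$ gives the average effect on the retained units.

Let $\hat\mu(a,\cdot)$ be fixed working regressions, possibly zero, and let $y_a$ be the vector with entries $y_{ai}=Y_i(a)-\hat\mu(a,X_i)$. Consider vectors $z_0$ and $z_1$ that do not depend on the outcomes and satisfy
\begin{equation}\label{eq:feasible}
z_{ai}=\omega_i\quad\text{whenever }A_i\neq a .
\end{equation}
Then
\begin{equation}\label{eq:est}
\hat T=\sum_{a=0}^1(2a-1)\sum_{i=1}^N\left\{\omega_i\hat\mu(a,X_i)+(\omega_i-z_{ai})y_{ai}\right\}
\end{equation}
uses only observed outcomes, and
\begin{equation}\label{eq:error}
\hat T-T=z_0'y_0-z_1'y_1 .
\end{equation}

The usual augmented weighting estimator has $z_{ai}=\omega_i(1-1_{\{A_i=a\}}/e_{ai})$. Define the retention probabilities
\[
\pi_{ai}=E(\omega_i^2\mid A_i\neq a),\qquad m_{ai}=E(\omega_i^21_{\{A_i\neq a\}})=(1-e_{ai})\pi_{ai}.
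\]
If $\omega$ were drawn independently of the treatments and outcomes, then given the potential outcomes, $z_a'y_a$ would have mean zero and variance
\begin{equation}\label{eq:benchmark}
\sum_{i=1}^N\pi_{ai}\frac{1-e_{ai}}{e_{ai}}\,y_{ai}^2 .
\end{equation}
This is our benchmark. When $\omega$ depends on $A$, the usual estimator need not even be consistent. Suppose that $e(x)=1/3$, $Y_i(1)=1$ and $Y_i(0)=\hat\mu=0$. Estimate the score within fixed pairs of units, and discard the pairs in which the estimate is zero or one. Each retained pair then adds $2$ to $T$ and $3$ to the usual estimator.

Our bounds involve the function
\[
\psi(m)=\frac{m\log(1/m)}{1-m}\quad(0<m<1),\qquad\psi(0)=0,\quad\psi(1)=1,
\]
which is increasing and concave and satisfies $m\le\psi(m)\le m^{1/2}$. Define
\begin{equation}\label{eq:v}
v_{ai}=\frac{\psi(m_{ai})}{\log\{1/(1-e_{ai})\}},\qquad\text{which satisfies}\qquad v_{ai}\le\psi(\pi_{ai})\frac{1-e_{ai}}{e_{ai}} .
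\end{equation}
These elementary facts are verified in Section \ref{sec:psi}.

\section{Main Results}

We begin with the matrix inequality. For a positive definite $N\times N$ matrix $\Sigma$ and a set $U$ of indices, let $\Sigma^U=\{(\Sigma^{-1})_{UU}\}^{-1}$. This Schur complement is the covariance of the coordinates in $U$ of a $\mathcal N(0,\Sigma)$ vector given the other coordinates. Completing the square gives
\begin{equation}\label{eq:variational}
\min\{z'\Sigma z: z_U=\omega_U\}=\omega_U'\Sigma^U\omega_U .
\end{equation}

\begin{theorem}\label{thm:schur}
Let $\Sigma$ be positive definite. Let $A_1,\ldots,A_N$ be independent Bernoulli variables with means $p_i\in(0,1)$, and let $U=\{i:A_i=0\}$. There are nonnegative functions $d_1(A),\ldots,d_N(A)$ such that, for every value of $A$,
\[
\Sigma^U\preceq\diag\{d_i(A):i\in U\},
\]
and, for every $i$ and every function $g(A)\in[0,1]$ that vanishes when $A_i=1$,
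\[
E\{g(A)d_i(A)\}\le\Sigma_{ii}\,\frac{\psi[E\{g(A)\}]}{\log\{1/(1-p_i)\}} .
\]
\end{theorem}

The bound involves neither the dimension nor the off-diagonal entries of $\Sigma$. Because a single diagonal matrix serves all vectors $\omega$ in (\ref{eq:variational}), it does not matter how $\omega$ was chosen.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $\omega$ be any rule.

(i) There are $z_0$ and $z_1$ satisfying (\ref{eq:feasible}), constructed from the rule and the propensity scores, such that
\[
E(z_a)=0,\qquad E(z_az_a')\preceq\diag(v_{a1},\ldots,v_{aN})\qquad(a=0,1).
\]
Hence, given any values of the potential outcomes, $E(\hat T-T)=0$ and
\[
E\{(\hat T-T)^2\}\le(V_0^{1/2}+V_1^{1/2})^2,\qquad
V_a=\sum_{i=1}^Nv_{ai}y_{ai}^2\le\sum_{i=1}^N\psi(\pi_{ai})\frac{1-e_{ai}}{e_{ai}}\,y_{ai}^2 .
\]

(ii) Suppose, for $a=0,1$, that $\sigma^2(a,x)\le\bar\sigma^2$ with $\bar\sigma>0$, and that $\mu(a,\cdot)-\hat\mu(a,\cdot)$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $K$. Let $\Sigma_{ij}=B^2K(X_i,X_j)+\bar\sigma^21_{\{i=j\}}$. Let $z_a$ minimize $z'\Sigma z$ subject to (\ref{eq:feasible}), and let $S_a$ be the minimum. Then
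\[
E\{(\hat T-T)^2\mid A\}\le(S_0^{1/2}+S_1^{1/2})^2,\qquad
E(S_a)\le\sum_{i=1}^Nv_{ai}\{B^2K(X_i,X_i)+\bar\sigma^2\}.
\]
\end{theorem}

\begin{remark}
Relative to (\ref{eq:benchmark}), reusing the treatments multiplies the contribution of a unit by at most $\psi(\pi)/\pi$. For $\pi=0.9$, $0.5$, $0.1$ and $0.01$, this factor is $1.05$, $1.39$, $2.56$ and $4.65$.
\end{remark}

\begin{remark}
The bounds remain useful when overlap fails. If $\pi_{ai}\le Ce_{ai}^{\gamma}$ for some $\gamma>1$, then $v_{ai}$ is bounded by a constant depending only on $C$ and $\gamma$. With bounded residuals in (i), or a fixed bounded kernel in (ii), the mean squared error of $\hat T$ is then $O(N)$, however large the untrimmed variance is. For example, suppose that unit $i$ is retained only if its $k$ nearest other units include two treated units and two controls, and that $e_{aj}\le Ce_{ai}$ for these neighbours $j$. Then $\pi_{ai}\le(kCe_{ai})^2/2$. This remains true after any further outcome-free pruning, and the retained set need not converge.
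\end{remark}

\begin{remark}
The estimator in (ii) imputes the missing residuals by kernel ridge regression, and is a form of kernel optimal matching \citep{kallus2020}. It needs the realized $\omega$, but neither the algorithm that produced it nor the propensity scores. For a fixed target, $E(S_a)$ can be bounded by substituting inverse probability weights into the minimization. The paired example shows why that argument fails for a target that depends on $A$. Because $S_a$ is observed, Markov's inequality makes $\hat T\pm\gamma^{-1/2}(S_0^{1/2}+S_1^{1/2})$ a finite-sample interval of level $1-\gamma$, and the theorem bounds its expected squared length.
\end{remark}

\begin{remark}\label{rem:comp}
The weights in (i) solve a convex problem over all treatment vectors. Section \ref{sec:comp} gives a randomized algorithm that reruns the rule on simulated treatments and achieves the second moment bound with $v_{ai}+\epsilon$ in place of $v_{ai}$, without exact unbiasedness. The numbers of arithmetic operations and of calls to the rule are polynomial in $N$, $1/\epsilon$ and $1/\min_{a,i}e_{ai}$.
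\end{remark}

We next drop both the known scores of (i) and the Hilbert ball of (ii). Let $\hat e_i=\hat e(X_i)\in(0,1)$ and $\hat\mu$ be obtained from an independent sample, on which we also condition. Define
\[
D=\sum_{i=1}^N\frac{(\hat e_i-e_{1i})^2}{e_{0i}e_{1i}},\qquad
\eta=\max_i\frac{|\hat e_i-e_{1i}|}{\min(e_{0i},e_{1i})},\qquad
\Delta_{ai}=\mu(a,X_i)-\hat\mu(a,X_i).
\]
Assign the units independently and uniformly to $b$ groups. For each group, hold the treatments outside it at their observed values, and regard the inclusion weights of its members as a rule acting on their own treatments. Apply Theorem \ref{thm:main}(i) to that rule with the scores $\hat e_i$. This defines $z_{ai}$ for all units, and hence $\hat T$.

\begin{theorem}\label{thm:est}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that the integer $b\ge2$ satisfies
\begin{equation}\label{eq:b}
D(1+\log b)\le b,\qquad\eta(1+\log b)\le1/2 .
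\end{equation}
There is a universal constant $C$ such that, for every rule and every $t>0$,
\[
\pr\{|\hat T-T|>tW(\omega)^{1/2}\}\le C/t,
\]
where, with $\pi_{ai}$ computed under the true scores,
\[
W(\omega)=\sum_{a=0}^1\sum_{i=1}^N\psi\bigl(\pi_{ai}^{1-1/b}\bigr)\frac{1-e_{ai}}{e_{ai}}\left\{\sigma^2(a,X_i)+b\Delta_{ai}^2\right\}.
\]
\end{theorem}

\begin{remark}
The exponent $1-1/b$ costs a factor of at most three unless $\pi_{ai}<\exp(-b)$. If $D$ has order $N\delta^2$, we can take $b$ of order $(1+N\delta^2)\log N$. The term $b\Delta_{ai}^2$ is then, up to a logarithm, the usual product of squared propensity and regression errors. The regression errors matter only where units are likely to be retained. With cross-fitting, the theorem applies to each fold conditionally on the other folds, and the rule may still use the whole sample.
\end{remark}

When the rule approaches a fixed set, the price vanishes. Fix $\alpha\in(0,1/2)$, and let $\mathcal O=\{x:\alpha\le e(x)\le1-\alpha\}$ and $\omega_i^\circ=1_{\{\alpha\le\hat e_i\le1-\alpha\}}$. For a rule $\omega\in[0,1]^N$, add the usual augmented estimator of the total for $\omega^\circ$, computed with $\hat e$, to the estimator of Theorem \ref{thm:est} for $\omega-\omega^\circ$. Divide by $\sum_i\omega_i$ and call the result $\hat\tau$. Let $\tau_\omega=\sum_i\omega_i\tau(X_i)/\sum_i\omega_i$.

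\begin{corollary}\label{cor}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, $\sigma^2(a,x)$ is bounded away from zero and infinity, $\pr(X_1\in\mathcal O)>0$, and $\pr[e(X_1)\in\{\alpha,1-\alpha\}]=0$. Suppose also that $b\to\infty$, that (\ref{eq:b}) holds with probability tending to one, and that
\[
W(\omega-\omega^\circ)=o_p(N),\qquad(1+D)\sum_{a,i}\omega_i^\circ\Delta_{ai}^2=o_p(N).
\]
Then $N^{1/2}(\hat\tau-\tau_\omega)$ converges in distribution to a normal variable with mean zero and variance
\[
\frac{1}{\pr(X_1\in\mathcal O)^2}\,E\left[1_{\{X_1\in\mathcal O\}}\left\{\frac{\sigma^2(1,X_1)}{e(X_1)}+\frac{\sigma^2(0,X_1)}{1-e(X_1)}\right\}\right].
\]
\end{corollary}

This is the variance obtained by \citet{crump2009dealing} for a known set $\mathcal O$.

\section{Average treatment effect on the treated}

Suppose that the target contains only treated units, so that $\omega_i=0$ whenever $A_i=0$. Then $v_{1i}=0$, and Theorem \ref{thm:main}(i) with $\hat\mu=0$ gives an unbiased estimator with
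\[
E\{(\hat T-T)^2\}\le\sum_{i=1}^N\frac{\psi\{E(\omega_i^2)\}}{\log\{1/e(X_i)\}}\,Y_i(0)^2 .
\]
Scores near zero are harmless here, and scores near one matter only to the extent that those units are retained. We now show that the bound is sharp.

Let $e(x)=p\in(0,1)$ for all $x$. For a rule of the above kind, define
\[
\mathcal R(\omega)=\inf_{\tilde T}\ \sup E\{(\tilde T-T)^2\}.
\]
The supremum is over fixed potential outcomes in $[-1,1]$. The infimum is over all estimators, which may be biased and nonlinear and may use $p$ and the rule.

\begin{theorem}\label{thm:sharp}
(i) If $N^{-1}\sum_iE(\omega_i^2)\le m\le1$, then $\mathcal R(\omega)\le N\psi(m)/\log(1/p)$. If $m=p^k$ and $N=Gk$ for positive integers $k$ and $G$, there is a rule with values in $\{0,1\}$ and $E(\omega_i)=m$ for all $i$ such that
\[
\mathcal R(\omega)\ge\frac{1-m}{1-m+G^{-1/2}}\cdot\frac{N\psi(m)}{\log(1/p)} .
\]

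(ii) Let $p$ be fixed, $n/N\to0$ and $n/\log N\to\infty$. Over the rules with values in $\{0,1\}$ that retain $\min(n,\sum_iA_i)$ treated units,
\[
\max_\omega\frac{\mathcal R(\omega)}{n^2}=\{1+o(1)\}\,\frac{\log(N/n)}{n\log(1/p)} .
\]
\end{theorem}

By (i), the value $\psi(m)$ is asymptotically exact at $m=p^k$ for every $p$ and every $k$. Since Theorem \ref{thm:main}(i) is derived from Theorem \ref{thm:schur}, the constant in Theorem \ref{thm:schur} cannot be lowered either. The least favourable rule is familiar. It estimates the score within strata of size $k$ and selects the strata in which the estimate is one. These are exactly the treated units that a common support restriction discards, so $T$ is the change in the total effect caused by that restriction. The results for the effect on the controls follow by exchanging the treatment labels.

\section{Discussion}

For the purpose of bounding the variance, an outcome-free design can be summarized by its retention probabilities. These can be approximated by simulating treatments when the propensity scores are known. The logarithmic factor is a worst case over rules, and particular rules can cost less, as Corollary \ref{cor} shows.

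The results have several limits. We have proved exactness of the constant when one potential outcome must be imputed, and we do not claim that the triangle inequality used to combine two arms is optimal. Rules that look at the outcomes are not covered. Theorem \ref{thm:est} requires relative accuracy of the estimated scores, which is demanding in the tails without a model. Finally, our estimands concern the retained units. The population effect $E\{\tau(X_1)\mid X_1\in\mathcal O\}$ of \citet{yang2017} also requires locating the boundary of $\mathcal O$, and integrals over level sets of a nonparametric regression function generally cannot be estimated at the root-$N$ rate \citep{chengao2025}.

\section*{Supplementary Material}

This supplement establishes the properties of $\psi$, proves the four theorems and the corollary, and describes the algorithm of Remark \ref{rem:comp}.

\setcounter{section}{0}
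\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Properties of $\psi$}\label{sec:psi}

The function $\psi$ is continuous on $[0,1]$. For $m>0$, direct integration and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:psi}
\psi(m)=\left(\int_0^1m^{-t}\dd t\right)^{-1}=\min\left\{\int_0^1w(t)^2m^t\dd t:\int_0^1w(t)\dd t=1\right\}.
\end{equation}
The first expression shows that $\psi$ is increasing and that $\psi(m)\ge m$. With Jensen's inequality it gives $\psi(m)\le m^{1/2}$. The second is a minimum of concave functions of $m$, so $\psi$ is concave.

Let $f(h)=\log[h/\{1-\exp(-h)\}]$. Then $f(0+)=0$ and $f''(h)=\{2\sinh(h/2)\}^{-2}-h^{-2}<0$, so $f$ is subadditive. Since $\psi(m)=m\exp[f\{\log(1/m)\}]$, it follows that $\psi(m_1m_2)\le\psi(m_1)\psi(m_2)$. Taking $m_1=\pi_{ai}$ and $m_2=1-e_{ai}$ gives the inequality in (\ref{eq:v}).

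\section{Proof of Theorem \ref{thm:schur}}

We use the following case of the theorem of \citet{finner1992}. Let $Z_1,\ldots,Z_n$ be independent. Let $F^{(1)},\ldots,F^{(n)}$ be nonnegative functions of subsets of these variables, with each variable belonging to exactly $k$ of the subsets. Then
\begin{equation}\label{eq:finner}
E\left\{\prod_{l=1}^n(F^{(l)})^{1/k}\right\}\le\prod_{l=1}^n\{E(F^{(l)})\}^{1/k}.
\end{equation}

\emph{Step 1: construction of a matrix process.} Let $\rho_i=\log\{1/(1-p_i)\}$. Attach to the indices independent Poisson processes on $(0,1]$ with rates $\rho_i$, and let $U_t$ be the set of indices with no arrival in $(0,t]$. We may take $A_i=1_{\{i\notin U_1\}}$, so that $U=U_1$.

Let $Q=\Sigma^{-1}$. Define continuous functions $c_i(t)$, with $c_i(0)=0$, and matrices $R(t)$ by
\[
R(t)=\left[Q_{U_tU_t}-\diag\{c_i(t):i\in U_t\}\right]^{-1},\qquad
\frac{\mathrm dc_i(t)}{\mathrm dt}=\frac{\rho_i}{R_{ii}(t)}\quad(i\in U_t).
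\]
We extend $R(t)$ by zeros to an $N\times N$ matrix, and hold $c_i$ constant after $i$ leaves $U_t$.

We check that the matrix in square brackets stays positive definite. Between arrivals the differential equation is smooth as long as this is so. The matrix is then nonincreasing, and its log determinant has derivative
\[
-\sum_{i\in U_t}R_{ii}(t)\frac{\mathrm dc_i(t)}{\mathrm dt}=-\sum_{i\in U_t}\rho_i .
\]
Its eigenvalues therefore stay bounded away from zero and infinity, and the solution continues to the next arrival. At an arrival the matrix is replaced by a principal submatrix, which is again positive definite. Thus the process is defined on $[0,1]$, and $R(t)$ is a function of the arrivals in $(0,t]$. For $i\in U_t$,
\begin{equation}\label{eq:lower}
R_{ii}(t)\ge\frac{1}{Q_{ii}-c_i(t)}\ge\frac1{Q_{ii}} .
\end{equation}

\emph{Step 2: the process is a martingale.} Write $R_{\cdot j}$ for the $j$th column of $R$. Differentiating the inverse between arrivals gives
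\[
\frac{\mathrm dR}{\mathrm dt}=\sum_{j\in U_t}\rho_j\frac{R_{\cdot j}R_{\cdot j}'}{R_{jj}} .
\]
When $j$ leaves $U_t$, the formula for the inverse of a principal submatrix shows that $R$ jumps by $-R_{\cdot j}R_{\cdot j}'/R_{jj}$. Therefore
\[
R_{ii}(t)=\Sigma_{ii}-\sum_{j=1}^N\int_{(0,t]}1_{\{j\in U_{s-}\}}\frac{R_{ij}(s-)^2}{R_{jj}(s-)}\dd M_j(s),
\]
where $M_j(t)=1_{\{j\notin U_t\}}-\rho_j\int_0^t1_{\{j\in U_s\}}\dd s$ is a martingale. Since $R_{ij}^2/R_{jj}\le R_{ii}$ and the jumps of $R_{ii}$ are downward, $R_{ii}(t)\le\Sigma_{ii}\exp(t\sum_j\rho_j)$. The integrands are thus bounded and predictable, and
\begin{equation}\label{eq:mart}
E\{R_{ii}(t)\}=\Sigma_{ii}\qquad(0\le t\le1).
\end{equation}

\emph{Step 3: the diagonal matrix.} For $i\in U$, let $d_i(A)=1/E\{c_i(1)\mid A\}$, and for $i\notin U$, let $d_i(A)=0$. By Step 1, $\diag\{c_i(1):i\in U\}\preceq Q_{UU}$. Taking expectations given $A$ and inverting yields $\Sigma^U\preceq\diag\{d_i(A):i\in U\}$.

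\emph{Step 4: higher moments after averaging over the arrival times.} Fix $i$ and put $F_t=R_{ii}(t)/\Sigma_{ii}$. Define
\[
\Gamma_t=\exp\{E(\log F_t\mid A)\}\quad\text{if }A_i=0,\qquad\Gamma_t=0\quad\text{if }A_i=1 .
\]
By (\ref{eq:lower}) and Step 2, $\log F_t$ is uniformly bounded on the event $A_i=0$. We claim that
\begin{equation}\label{eq:hyper}
E(\Gamma_t^{1/t})\le1\qquad(0<t<1).
\end{equation}

First let $t=k/n$ be rational. Divide $(0,1]$ into $n$ equal intervals, and let $Z_l$ record the arrivals of all the processes in the $l$th interval, relative to its left endpoint. The $Z_l$ are independent and identically distributed, and $F_t=\varphi(Z_1,\ldots,Z_k)$ for some function $\varphi$. Let $F^{(l)}=\varphi(Z_{l+1},\ldots,Z_{l+k})$, with indices taken modulo $n$. The vector $A$ is unchanged by cyclic shifts of $(Z_1,\ldots,Z_n)$, so $(F^{(l)},A)$ has the same distribution as $(F_t,A)$. On the event $A_i=0$, Jensen's inequality gives
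\[
\Gamma_t^{n/k}=\exp\left\{E\left(\frac1k\sum_{l=1}^n\log F^{(l)}\Bigm|A\right)\right\}\le E\left\{\prod_{l=1}^n(F^{(l)})^{1/k}\Bigm|A\right\}.
\]
Each $Z_j$ is an argument of exactly $k$ of the $F^{(l)}$, so (\ref{eq:finner}) and (\ref{eq:mart}) prove (\ref{eq:hyper}) for rational $t$. At any fixed time, $F_t$ is almost surely continuous. By bounded convergence, $\Gamma_t$ is continuous in $t$ for each of the finitely many values of $A$. Hence (\ref{eq:hyper}) holds for all $t$.

\emph{Step 5: conclusion.} Let $g$ be as in the theorem, and let $m=E(g)$, which we may assume positive. H\"older's inequality, (\ref{eq:hyper}) and $0\le g\le1$ give
\begin{equation}\label{eq:holder}
E(g\Gamma_t)\le\{E(g^{1/(1-t)})\}^{1-t}\le m^{1-t}.
\end{equation}
On the event $A_i=0$, the definition of $c_i$, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\frac{\Sigma_{ii}}{\rho_id_i(A)}=\int_0^1E(F_t^{-1}\mid A)\dd t\ \ge\ \int_0^1\Gamma_t^{-1}\dd t\ \ge\ \frac{(\int_0^1m^t\dd t)^2}{\int_0^1m^{2t}\Gamma_t\dd t} .
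\]
Invert, multiply by $g$ and take expectations. By (\ref{eq:holder}),
\[
E(gd_i)\le\frac{\Sigma_{ii}}{\rho_i}\,\frac{\int_0^1m^{1+t}\dd t}{(\int_0^1m^t\dd t)^2}
=\frac{\Sigma_{ii}}{\rho_i}\,\frac{m}{\int_0^1m^t\dd t}=\frac{\Sigma_{ii}\,\psi(m)}{\rho_i} .
\]

\section{Proof of Theorem \ref{thm:main}}

Fix an arm $a$ and drop it from the subscripts. Let $\Lambda=\diag(v_1,\ldots,v_N)$, and call a function $z(A)$ feasible if it satisfies (\ref{eq:feasible}). Apply Theorem \ref{thm:schur} to the indicators $1_{\{A_i=a\}}$, with $g=\omega_i^21_{\{A_i\neq a\}}$. By (\ref{eq:variational}), for every positive definite $\Sigma$, the feasible minimizer $z_\Sigma$ of $z'\Sigma z$ satisfies
\begin{equation}\label{eq:key}
E(z_\Sigma'\Sigma z_\Sigma)\le\sum_{i=1}^NE(\omega_i^21_{\{A_i\neq a\}}d_i)\le\tr(\Sigma\Lambda).
\end{equation}

\emph{Part (ii).} Given $A$, the entries of $y$ are independent. Their variances are at most $\bar\sigma^2$, and their means are the values of a function of norm at most $B$. By the reproducing property,
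\[
E\{(z'y)^2\mid A\}\le B^2\sum_{i,j}z_iz_jK(X_i,X_j)+\bar\sigma^2\sum_iz_i^2=z'\Sigma z .
\]
The first assertion follows from (\ref{eq:error}) and Minkowski's inequality. The second is (\ref{eq:key}).

\emph{Part (i), second moments.} Let $\mathcal C$ be the set of symmetric matrices $M$ such that $E(zz')\preceq M$ for some feasible $z$. It is convex, because the feasible functions form an affine space and $(z'y)^2$ is convex in $z$ for each $y$. It is closed, because $A$ takes finitely many values, each with positive probability, so that a bound on $E(zz')$ confines $z$ to a compact set.

Suppose that $\Lambda\notin\mathcal C$. By strict separation, some symmetric $\Sigma$ satisfies $\tr(\Sigma\Lambda)<\inf_{M\in\mathcal C}\tr(\Sigma M)$. Since $\mathcal C$ is closed under adding positive semidefinite matrices, $\Sigma$ is positive semidefinite. Members of $\mathcal C$ have nonnegative trace, so the strict inequality persists when a small positive multiple of the identity is added to $\Sigma$. This contradicts (\ref{eq:key}). Hence some feasible $z$ has $E(zz')\preceq\Lambda$.

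\emph{Part (i), unbiasedness.} Take $n$ independent copies $A^{(1)},\ldots,A^{(n)}$ of $A$, and apply the rule separately to each. This is a rule for $nN$ units in which every copy has the same $v_i$. By the preceding argument, there are vectors $z^{(1)},\ldots,z^{(n)}$, each feasible for its own copy but possibly depending on all copies, such that
\begin{equation}\label{eq:copies}
E\left[\left\{\sum_{l=1}^n(z^{(l)})'y^{(l)}\right\}^2\right]\le\sum_{l=1}^n(y^{(l)})'\Lambda y^{(l)}
\end{equation}
for all fixed $y^{(1)},\ldots,y^{(n)}$. For $\mathbf a\in\{0,1\}^N$, define
\[
\bar z_n(\mathbf a)=\frac1n\sum_{l=1}^nE(z^{(l)}\mid A^{(l)}=\mathbf a).
\]
This function is feasible. Using (\ref{eq:copies}) with a single nonzero $y^{(l)}$, and Jensen's inequality, we get $E(\bar z_n\bar z_n')\preceq\Lambda$. Using it with every $y^{(l)}$ equal to $y$, we get $\{E(\bar z_n'y)\}^2\le y'\Lambda y/n$. A subsequence of $\bar z_n$ converges. Its limit is feasible, has mean zero and has second moment matrix at most $\Lambda$.

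The solutions form a nonempty compact convex set whose graph, as the scores and the table of values of the rule vary, is closed. Choosing the solution of smallest norm therefore makes the construction Borel measurable. Finally, Assumption \ref{as1} implies that conditioning on the potential outcomes does not change the distribution of $A$. The assertions about $\hat T$ follow from (\ref{eq:error}), Minkowski's inequality and (\ref{eq:v}).

\section{Proof of Theorem \ref{thm:est}}

Let $I_1,\ldots,I_b$ be the groups, and let $P$ be the joint distribution of the groups and $A$. Let $P_\beta$ be the distribution obtained by using the scores $\hat e_j$ for $j\in I_\beta$ and the true scores elsewhere, with expectation $E_\beta$. Define
\[
\xi_j=\frac{(\hat e_j-e_{1j})(A_j-e_{1j})}{e_{0j}e_{1j}} .
\]
Then $1+\xi_j$ is the likelihood ratio of the estimated to the true distribution of $A_j$. Moreover, $E(\xi_j)=0$, $\sum_jE(\xi_j^2)=D$ and $|\xi_j|\le\eta\le1/2$. Put
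\[
u_{ai}=\psi\bigl(\pi_{ai}^{1-1/b}\bigr)(1-e_{ai})/e_{ai}.
\]

\emph{Step 1: second moments under $P_\beta$.} Under $P_\beta$ and given only that $i\in I_\beta$, the treatments $A_j$ $(j\neq i)$ are independent of each other and of $A_i$. Their joint density relative to the true distribution is $\prod_{j\neq i}(1+\xi_j/b)$. Since $(1+\xi/b)^b\le\exp(\xi)\le1+\xi+\xi^2$ for $|\xi|\le1$, the $b$th moment of this density is at most $\exp(D)$. H\"older's inequality and $D\le b$ give
\[
E_\beta(\omega_i^2\mid A_i\neq a,\ i\in I_\beta)\le\exp(D/b)\,\pi_{ai}^{1-1/b}\le3\pi_{ai}^{1-1/b}.
\]
Because $\psi$ is increasing and concave with $\psi(0)=0$, its value at the left-hand side is at most $3\psi(\pi_{ai}^{1-1/b})$. Because $\eta\le1/2$, the estimated odds in either arm are at most three times the true odds.

Now condition on the groups and on the treatments outside $I_\beta$, and apply Theorem \ref{thm:main}(i) with (\ref{eq:v}). Then remove the conditioning by Jensen's inequality for $\psi$, noting that $i\in I_\beta$ with probability $1/b$. For every fixed vector $y$, summing over $\beta$ gives
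\begin{equation}\label{eq:groups}
\sum_{\beta=1}^bE_\beta\left\{\Bigl(\sum_{i\in I_\beta}z_{ai}y_i\Bigr)^2\right\}\le9\sum_{i=1}^Nu_{ai}y_i^2 .
\end{equation}

\emph{Step 2: the likelihood ratios.} Let $L_\beta=\mathrm dP/\mathrm dP_\beta=\prod_{j\in I_\beta}(1+\xi_j)^{-1}$ and $\ell=1+\log b$. Since $\eta\ell\le1/2$, we have $(1-\eta)^{-\ell-2}\le8$. Taylor's theorem then gives $(1+\xi_j)^{-\ell}\le1-\ell\xi_j+8\ell^2\xi_j^2$, so
\[
E(L_\beta^\ell)\le\prod_{j=1}^N\left\{1+\frac{8\ell^2E(\xi_j^2)}{b}\right\}\le\exp(8\ell^2D/b)\le\exp(8\ell).
\]
For $t\ge\exp(9)$, let $\Omega$ be the event that $\max_\beta L_\beta\le t$. Markov's inequality gives
\[
\pr(\Omega^c)\le b\exp(8\ell)\,t^{-\ell}\le\{\exp(9)/t\}^\ell\le\exp(9)/t .
\]

\emph{Step 3: conclusion.} Any nonnegative function $f$ of the groups and $A$ satisfies $E(1_\Omega f)\le tE_\beta(f)$. Apply (\ref{eq:groups}) to the vector $\Delta_a$, after the Cauchy--Schwarz inequality over groups, and also to each coordinate vector. This gives
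\[
E\{1_\Omega(z_a'\Delta_a)^2\}\le9tb\sum_iu_{ai}\Delta_{ai}^2,\qquad E(1_\Omega z_{ai}^2)\le9tu_{ai}.
\]
Given the groups and $A$, the variables $y_{a1},\ldots,y_{aN}$ are independent with means $\Delta_{ai}$ and variances $\sigma^2(a,X_i)$. By (\ref{eq:error}), $E\{1_\Omega(\hat T-T)^2\}\le18tW(\omega)$. Therefore
\[
\pr\{|\hat T-T|>tW(\omega)^{1/2}\}\le\{\exp(9)+18\}/t .
\]
For $t<\exp(9)$ this bound is trivial.

\section{Proof of Corollary \ref{cor}}

Let $h=\omega-\omega^\circ$ and $\varepsilon_{ai}=Y_i(a)-\mu(a,X_i)$. Moments below are conditional on the covariates and the independent sample. By Theorem \ref{thm:est}, the estimator for $h$ equals $\sum_ih_i\{Y_i(1)-Y_i(0)\}+o_p(N^{1/2})$.

With $m_{ai}$ and $u_{ai}$ computed for $h$, we have $E(h_i^2)=m_{0i}+m_{1i}\le u_{0i}+u_{1i}$. The conditional variances are bounded below, so $W(h)=o_p(N)$ implies $\sum_iE(h_i^2)=o_p(N)$. Hence $\sum_i|h_i|=o_p(N)$. The variances are also bounded above, so $\sum_ih_i(\varepsilon_{1i}-\varepsilon_{0i})=o_p(N^{1/2})$. The estimator for $h$ therefore equals $\sum_ih_i\tau(X_i)+o_p(N^{1/2})$.

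Write $\hat e_{1i}=\hat e_i$ and $\hat e_{0i}=1-\hat e_i$. The augmented estimator for $\omega^\circ$, minus $\sum_i\omega_i^\circ\tau(X_i)$, is
\[
\sum_{a,i}(2a-1)\,\omega_i^\circ\,\frac{1_{\{A_i=a\}}}{\hat e_{ai}}\,\varepsilon_{ai}
+\sum_{a,i}(2a-1)\,\omega_i^\circ\left(\frac{1_{\{A_i=a\}}}{\hat e_{ai}}-1\right)\Delta_{ai}.
\]
Since $\hat e_{ai}\ge\alpha$ when $\omega_i^\circ=1$, the second sum has squared mean plus variance at most a constant times $(1+D)\sum_{a,i}\omega_i^\circ\Delta_{ai}^2$. It is thus $o_p(N^{1/2})$.

By (\ref{eq:b}), $\eta=o_p(1)$. The score has no atom at either cut-off, so $\omega_i^\circ=1_{\{X_i\in\mathcal O\}}$ for all but $o_p(N)$ units. Consequently $\sum_i(\omega_i^\circ/\hat e_{ai}-1_{\{X_i\in\mathcal O\}}/e_{ai})^2=o_p(N)$, and the first sum equals
\[
\sum_{a,i}(2a-1)\,1_{\{X_i\in\mathcal O\}}1_{\{A_i=a\}}\,\varepsilon_{ai}/e_{ai}+o_p(N^{1/2}).
\]
Also $N^{-1}\sum_i\omega_i\to\pr(X_1\in\mathcal O)$ in probability. The central limit theorem and Slutsky's lemma complete the proof.

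\section{Proof of Theorem \ref{thm:sharp}}

\emph{Part (i).} The upper bound follows from Theorem \ref{thm:main}(i) and the concavity and monotonicity of $\psi$.

For the lower bound, divide the units into $G$ strata of size $k$, and retain the strata in which every unit is treated. Their number $J$ is binomial with mean $Gm$. We use the beta prior of \citet{hodges1950}. Let $\kappa=G^{1/2}$, and let $(1+\theta)/2$ have the $\mathrm{Beta}(\kappa/2,\kappa/2)$ distribution, so that $E(\theta^2)=1/(\kappa+1)$. Given $\theta$, attach to the strata independent signs with mean $\theta$. Let $Y_i(0)$ be the sign of the stratum containing $i$, and let $Y_i(1)=0$.

The data reveal exactly the $G-J$ signs of the strata that are not retained, and $-T/k$ is the sum of the other $J$ signs. The posterior mean of $\theta$ is the sum of the observed signs divided by $\kappa+G-J$. Given $A$, its mean squared error is $\kappa/\{(\kappa+1)(\kappa+G-J)\}$. The Bayes risk for $T/k$ given $A$ is therefore
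\[
\frac{\kappa}{\kappa+1}\left(J+\frac{J^2}{\kappa+G-J}\right)=\frac{GJ}{\kappa+G-J} .
\]
This is convex in $J$, so Jensen's inequality yields
\[
\mathcal R(\omega)\ge\frac{k^2Gm}{1-m+G^{-1/2}} .
\]
Since $m=p^k$, we have $N\psi(m)/\log(1/p)=k^2Gm/(1-m)$, which proves (i).

\emph{Part (ii).} The upper bound is (i) with $m=n/N$. For the lower bound, let
\[
k=\left\lfloor\frac{\log\{N/(4n)\}}{\log(1/p)}\right\rfloor,
\]
so that $k\to\infty$ and $k=o(n)$. Form $\lfloor N/k\rfloor$ strata of size $k$. For large $N$, the number of fully treated strata is binomial with mean at least $2n/k$, which tends to infinity. With probability tending to one, there are at least $\lfloor n/k\rfloor$ of them. On that event, retain the first $\lfloor n/k\rfloor$ such strata and enough other treated units to reach $n$. Off that event, retain the first $\min(n,\sum_iA_i)$ treated units.

Let $Y_i(1)=0$. Let $Y_i(0)$ be constant within strata, with independent symmetric signs as values, and zero for the leftover units. On the above event, the posterior variance of $T$ is at least $k^2\lfloor n/k\rfloor$. Hence $\mathcal R(\omega)\ge\{1-o(1)\}kn$, as required.

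\section{Computation of the weights}\label{sec:comp}

We combine (\ref{eq:key}) with matrix multiplicative weights \citep{arora2016}; \citet{browncohen2021} used online optimization for the same type of problem. Fix an arm $a$ and $\epsilon\in(0,1)$, and let $\rho_*=\min_ie_{ai}$. Then $\log\{1/(1-e_{ai})\}\ge\rho_*$ and $v_i\le1/\rho_*$.

First estimate each $m_i$ by an average over $\lceil\{N/(\epsilon\rho_*)\}^4\rceil$ simulated treatment vectors, and substitute it into (\ref{eq:v}) to obtain $\hat\Lambda=\diag(\hat v_i)$. By concavity, $|\psi(m)-\psi(m^*)|\le\psi(|m-m^*|)\le|m-m^*|^{1/2}$. It follows that $E(\max_i|\hat v_i-v_i|)\le\epsilon$.

Set $\gamma=\epsilon\rho_*/N$, $r=2N/\gamma$, $s=\epsilon/r^2$ and $L=\lceil r^2\log(2N)/\epsilon^2\rceil$. For $l=1,\ldots,L$, define
\[
\Sigma_l=\frac{\exp(s\sum_{j<l}H_j)}{\tr\exp(s\sum_{j<l}H_j)},\qquad
H_l=z_l(A^{(l)})\,z_l(A^{(l)})'-\hat\Lambda .
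\]
Here $A^{(l)}$ is a fresh simulated treatment vector, and $z_l$ is the feasible minimizer of $z'(\Sigma_l+\gamma I)z$, found by solving a linear system. At the observed $A$, output $\bar z=L^{-1}\sum_lz_l(A)$.

Comparison with the feasible vector $\omega$ gives $\gamma\|z_l\|^2\le2N$. Thus $H_l$ has operator norm at most $r$, and $\exp(sH_l)\preceq(1+s^2r^2)I+sH_l$. The Golden--Thompson inequality, $\tr\exp(M+M^*)\le\tr\{\exp(M)\exp(M^*)\}$ for symmetric matrices, applied at each step gives
\[
\lambda_{\max}\left(\frac1L\sum_{l=1}^LH_l\right)\le\frac1L\sum_{l=1}^L\tr(\Sigma_lH_l)+sr^2+\frac{\log N}{sL}.
\]
Each of the last two terms is at most $\epsilon$. By (\ref{eq:key}), applied given the earlier draws,
\[
E\{\tr(\Sigma_lH_l)\}\le\gamma\,\tr(\Lambda)+E\bigl(\max_i|\hat v_i-v_i|\bigr)\le2\epsilon .
\]
Given the earlier draws, $A$ and $A^{(l)}$ have the same distribution. Jensen's inequality therefore gives
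\[
E(\bar z\bar z')\preceq E\left(\frac1L\sum_{l=1}^LH_l\right)+E(\hat\Lambda)\preceq\Lambda+5\epsilon I .
\]
Replacing $\epsilon$ by $\epsilon/5$ proves the claim in Remark \ref{rem:comp}.

\end{document}
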